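# Sharp signal thresholds for Bayesian variable selection in Gaussian partially linear models with rough confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cai and Li (2021) proved strong selection consistency for a difference-based spike-and-slab posterior in the partially linear model. They assumed that the covariates are independent of the index variable and that the nonparametric component has smoothness above $1/2$. We let the covariates be Gaussian around unknown functions of the index. The nonparametric component and these functions lie in known Hölder classes with arbitrary exponents $a,b\in(0,1]$. We show that the selection threshold is governed by the root $r_n$ of one equation in the spacings of the design.

For every design, a spacing-weighted prior gives strong consistency at signals of order $\sigma r_n$, for suitably well-conditioned covariates and models of size $o(r_n^{-2})$. No method improves this order. For conditionally independent covariates with unit variance and $\ln n\ll\ln p\ll n$, the threshold is exactly $\sigma r_n$ in two regimes. The first is $\ln p\gg n^{1-2(a+b)}$, with any design. The second is $\ln p\ll n^{1-2(a+b)}$, conditionally on a design drawn from a bounded density and under a stronger, still polynomial, sparsity bound. There the threshold is of larger order than in the linear model, and a screened posterior attains it.

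*AMS subject classifications:* primary 62G08; secondary 62F15, 62C20.

*Keywords:* Bayesian variable selection; Confounding; Difference-based method; Minimax threshold; Selection consistency.

## 1. Introduction

The partially linear model (PLM) adjusts a linear regression for an index variable, such as time or age, whose effect is left unspecified. The adjustment matters most when the index also drives the covariates. We therefore consider

$$
Y_i=f(U_i)+\sum_{j=1}^pX_{ij}\beta_j+\epsilon_i,\qquad X_{ij}=g_j(U_i)+Z_{ij},\qquad i\in\{1,\dots,n\}.\tag{1}
$$

Here $0\le U_1\le\dots\le U_n\le1$, the errors are $\mathcal N(0,\sigma^2)$, the rows of $Z$ are $\mathcal N(0,\Sigma)$, and all errors and rows are independent. The functions $f,g_1,\dots,g_p$ are unknown and $\beta$ is sparse. We ask how large the nonzero coefficients must be for their locations to be recovered.

For fixed $p$, one can remove $f$ by differencing neighboring observations [23]. Wang, Brown and Cai [18] showed that high-order differences are efficient, and that under dependence the relevant smoothness is the sum of the indices of $f$ and $g_j$. For rough functions and random designs, it is better to use unusually close pairs. This idea and the resulting slower rates go back to Robins et al. [11]; see Shen et al. [14] and Aronow and Lopatto [1] for variance estimation.

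For large $p$, Müller and van de Geer [8] and Yu, Levine and Cheng [24] showed that $\beta$ can be estimated at essentially the linear-model rate when the nuisance functions are smooth. Han, Ren and Zhu [3] obtained $\ell_2$ bounds for a pairwise-difference Lasso, including for Hölder exponents below $1/2$. Selection procedures were given in [6, 21]. In the linear model, the limits of exact selection are well understood [10], and the ultrahigh-dimensional threshold for independent Gaussian covariates is $\sigma\sqrt{2\ln p/n}$ [12]. We know of no previous determination of the selection threshold for (1) under rough confounding, even up to constants.

On the Bayesian side, strong selection consistency in linear models was established in [2, 9, 22], with signals of order $\sqrt{\ln p/n}$ in [22]. Jeong and Ghosal [4] treated general nuisance parameters, including the PLM, under conditions on the prior concentration for the nuisance part and its separation from the linear part. Our starting point is the Bayesian subset model with diffusing prior of Wang, Cai and Li [17]. Their main theorem assumes independence of the covariates and the index, a dense design, and smoothness above $1/2$. With $s$ active variables, it needs coefficients of order at least $\sqrt{s\ln p/n}$.

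Suppose that $f/\sigma$ and the $g_j$ are Hölder with known exponents $a,b\in(0,1]$ and constants $L_f,L_g$. Put $\tau=a+b$, $L=L_fL_g/2$ and $\Delta_k=U_{k+1}-U_k$. Define $r_n>0$ by

$$
\sum_{k=1}^{n-1}\bigl(r_n-L\Delta_k^{\tau}\bigr)_+^2=2\ln p.\tag{2}
$$

We prove three results. As in [17], each posterior is restricted to models below a given size.

1. Theorem 4 gives explicit consistency conditions for the posterior of [17] with a general difference matrix. For Gaussian covariates with sparse eigenvalues bounded below, it removes the independence assumption, the smoothness barrier and the factor $\sqrt s$.
2. Theorem 5 shows that $\sigma r_n$ is the order of the minimax threshold for every design. It assumes model sizes $o(r_n^{-2})$ and, in addition, $\ell_1$-bounded regressions among the covariates.
3. Theorem 6, the main result, shows that the threshold is exactly $\sigma r_n$ when $\Sigma=I$ and $\ln n\ll\ln p\ll n$. It covers all designs if $\ln p\gg n^{1-2\tau}$. Under a stronger sparsity bound, it also covers typical random designs if $\ln p\ll n^{1-2\tau}$. In that case $r_n$ is asymptotically an explicit multiple of $(\ln p/n^2)^{\tau/(2\tau+1)}$.

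Section 2 describes the priors and procedures and states the results. Section 3 evaluates the threshold for two standard designs. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. Bayesian subset modeling with a spacing-weighted prior

### 2.1. Model and notation

Throughout, $p\to\infty$ and $\ln p=o(n)$. The design points are treated as fixed. The unknown $\sigma>0$ is constant, while $\beta,f,g_j,\Sigma$ and the design may change with $n$. Let $\mathcal A$ be the support of $\beta$, let $s=|\mathcal A|$, and let $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j|$. We assume $1\le s\le\bar s$ for a given bound $\bar s$.

We write $X_j$ for the $j$th column of $X$ and identify a function with its vector of values at the design points. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. "With high probability" means with probability tending to one.

Let $W=D^\top D\ne0$, where $D$ is a nonrandom difference matrix scaled so that $\|W\|<1$. Any positive semidefinite $W$ of this norm is allowed. The working model of [17] is

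$$
\begin{gathered}
Y\mid\alpha,\gamma,\beta,\sigma\sim\mathcal N(\alpha+X_\gamma\beta_\gamma,\sigma^2I),\qquad
\beta_\gamma\mid\gamma,\sigma\sim\mathcal N(0,\sigma_1^2\sigma^2I),\qquad \sigma^2\sim IG(a_0,b_0),\\
\pi(\alpha\mid\sigma)\propto\sigma^{-n}\exp\Bigl[-\frac{\alpha^\top\{(I-W)^{-1}-I\}\alpha}{2\sigma^2}\Bigr],\qquad
\pi(\gamma)\propto\Bigl(\frac q{1-q}\Bigr)^{|\gamma|}\mathbf 1\{|\gamma|\le\bar s\},
\end{gathered}
$$

with fixed $a_0,b_0>0$. The spike does not affect the posterior $\Pi$ of the model $\gamma\subseteq\{1,\dots,p\}$, so we omit it.

Define

$$
V=\frac W{\operatorname{tr}W},\qquad\langle u,v\rangle_V=u^\top Vv,\qquad\|v\|_V^2=v^\top Vv,\qquad N=\frac1{\operatorname{tr}V^2}.
$$

The number $N$ is an effective sample size. We often use $1/n\le1/N\le\|V\|$ and $\|Vv\|^2\le\|V\|\,\|v\|_V^2$. The projection $P_{\mathcal M}=X_{\mathcal M}(X_{\mathcal M}^\top VX_{\mathcal M})^{-1}X_{\mathcal M}^\top V$ is orthogonal for $\langle\cdot,\cdot\rangle_V$.

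It is convenient to replace $(q,\sigma_1)$ by two positive numbers $(t,\rho)$, defined through

$$
\nu=n+2a_0,\qquad\rho=\frac1{\sigma_1^2\operatorname{tr}W},\qquad
\ell=\frac{\nu t^2}2=\ln\frac{1-q}q+\frac12\ln\frac1\rho .
$$

Every positive pair $(t,\rho)$ corresponds to exactly one pair $(q,\sigma_1)$.

### 2.2. Choice of the prior

Fix $a,b\in(0,1]$ and $L_f,L_g>0$, and let $R_n\ge1$ be any given sequence. Let $\Theta(x)$ consist of all $(\beta,f,g_1,\dots,g_p)$ with $1\le s\le\bar s$, $\beta_{\min}\ge\sigma x$, $\|\beta\|\le\sigma R_n$ and

$$
|f(u)-f(u')|\le\sigma L_f|u-u'|^a,\qquad|g_j(u)-g_j(u')|\le L_g|u-u'|^b\quad\text{for all }u,u',j.
$$

When working over these classes we take $\rho=t^2/(nR_n^2)$.

Write $r=r_n$, and put

$$
w_k=(r-L\Delta_k^\tau)_+,\qquad h=(r/L)^{1/\tau}.
$$

Thus $w_k>0$ exactly when $\Delta_k<h$. For fixed $H\ge2$, at most $n/H$ spacings exceed $H/n$, so (2) gives

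$$
\sqrt{\frac{2\ln p}n}\le r\le L\Bigl(\frac Hn\Bigr)^\tau+\sqrt{\frac{2\ln p}{n-1-n/H}}.\tag{3}
$$

In particular, $r\to0$ and $h\to0$. We call $\ln p/n^{1-2\tau}\to\infty$ the *smooth regime*. Letting $H$ grow in (3) shows that $r\sim\sqrt{2\ln p/n}$ in this regime, where $\sim$ means that the ratio tends to one.

We use two choices of $W$.

- The *spacing matrix* is given by $v^\top Wv=(8r)^{-1}\sum_kw_k(v_{k+1}-v_k)^2$. Weights of this truncated form are classical in minimax linear estimation [13].
- The *cell matrix* is used in the smooth regime. Divide $[0,1]$ into $\lceil n/m_n\rceil$ equal cells, where $m_n\to\infty$ and $(m_n/n)^\tau=o(\sqrt{\ln p/n})$. Let $2W$ be the projection that subtracts the mean within each cell. If $\tau>1/2$, one may take $m_n=\ln n$.

### 2.3. Selection procedure

Once $\Pi(\gamma=\mathcal A)>1/2$, both the posterior mode and the median probability model equal $\mathcal A$. A single posterior suffices for the optimal order, and for the exact constant in the smooth regime.

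For the exact constant outside that regime, we screen first, in the spirit of [20]. Fix $\eta\in(0,1)$. Call $k$ isolated if $\Delta_{k-1},\Delta_{k+1}>h$, with $\Delta_0=\Delta_n=\infty$, and set

$$
I_1=\{k\text{ isolated}:\eta h<\Delta_k<h\},\qquad I_2=\{k\text{ isolated}:\Delta_k\le\eta h\}.
$$

The pairs $\{k,k+1\}$, $k\in I_1\cup I_2$, are disjoint. For $v\in\mathbb R^n$, let $v^*=((v_{k+1}-v_k)/\sqrt2)_{k\in I_1}$. On $\mathbb R^{I_1}$, with all sums over $I_1$, define

$$
V_1=\frac{\operatorname{diag}(w_k)}{\sum w_k},\qquad
\|v\|_\circ^2=\frac{\sum w_k(\Delta_k/h)^{b-a}v_k^2}{\sum w_k},\qquad
S=\frac{\sqrt{2\ln p\sum w_k^2}}{\sum w_k}.
$$

1. Find the $\bar s$ columns of $X^*$ that best fit $Y^*$ in $\|\cdot\|_{V_1}$, breaking ties lexicographically. Let $\tilde e$ be the residual and let $\hat\sigma=\|\tilde e\|_{V_1}$.
2. Let $\hat e$ be the projection of $\tilde e$, in the norm $\|\cdot\|_\circ$, onto
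$$
\mathcal C=\{v:|\langle X_j^*,v\rangle_{V_1}|\le(1+\eta)\hat\sigma S\text{ for all }j\}.
$$
Let $\widehat{\mathcal S}$ contain the columns from Step 1 and those whose constraint holds with equality at $\hat e$. If it has fewer than $n$ elements, pad it to size $n$ with the smallest unused indices.
3. Compute $\Pi$ using only the covariates in $\widehat{\mathcal S}$, with $v^\top Wv=\frac14\sum_{k\in I_2}(v_{k+1}-v_k)^2$ and $t=r/2$.

We call the result the *screened posterior*. For $a=b$, Step 2 is the usual dual description of a Lasso residual [15]. The factor $(\Delta_k/h)^{b-a}$ preserves the exact constant when $a\ne b$.

### 2.4. Theoretical results

A posterior is *strongly consistent over* $\Theta$ if $\inf_\Theta\mathrm E\,\Pi(\gamma=\mathcal A)\to1$. Selection is *impossible over* $\Theta$ if

$$
\sup_{\widehat{\mathcal A}}\inf_\Theta\Pr(\widehat{\mathcal A}=\mathcal A)\to0,
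$$

where the supremum is over all selectors, including those that know $\sigma$ and $\Sigma$.

**Condition A** (On the covariates). We have $\Sigma_{jj}\le1$ for all $j$. For a constant $\lambda\in(0,1]$, $u^\top\Sigma u\ge\lambda\|u\|^2$ whenever $u$ has at most $2\bar s$ nonzero entries. Write

$$
\kappa=1+\max\{\|\Sigma_{\mathcal M\mathcal M}^{-1}\Sigma_{\mathcal Mj}\|_1:|\mathcal M|\le\bar s,\ j\notin\mathcal M\}.
$$

**Condition B** (On the difference matrix and priors).

1. $\|V\|\ln p=O(t^2)$ and $\bar st^2\to0$.
2. $\operatorname{tr}W\to\infty$ and $\rho(1+\|\beta\|^2/\sigma^2)=o(t^2)$.

**Condition C** (On the nonparametric components). Both $F=\|f\|_V/\sigma$ and $G=\kappa\max_j\|g_j\|_V$ tend to zero.

**Condition D** (On the small spacings). Let $K(x)=\#\{k:\Delta_k\le x\}$. For every fixed $x>0$,

$$
K(xh)/K(h)\to x,\qquad\#\{k:\max(\Delta_k,\Delta_{k+1})\le xh\}=o(K(h)).
$$

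Condition A places no upper bound on the eigenvalues of $\Sigma$. It holds with $\kappa\le2$ for autoregressive and compound symmetric correlation matrices with a fixed correlation in $[0,1)$. Condition D says that small spacings are evenly distributed and rarely adjacent. It is used only in Theorem 6(b), and Section 3 verifies it for random designs.

The first lemma restates the posterior calculation of [17].

**Lemma 1.** *For $|\mathcal M|\le\bar s$, we have $\Pi(\gamma=\mathcal M)\propto e^{-\ell|\mathcal M|}D_{\mathcal M}^{-1/2}Q_{\mathcal M}^{-\nu/2}$, where*

$$
D_{\mathcal M}=\det(X_{\mathcal M}^\top VX_{\mathcal M}+\rho I),\qquad
Q_{\mathcal M}=\frac{2b_0}{\operatorname{tr}W}+\min_u\{\|Y-X_{\mathcal M}u\|_V^2+\rho\|u\|^2\}.
$$

The second lemma shows that confounding enters only through the product $FG$.

**Lemma 2.** *Let $\sigma=1$ and assume Conditions A, B(1) and C. For a nonrandom, possibly empty set $\mathcal A$ of size at most $\bar s$, put*

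$$
z_j=\langle X_j,(I-P_{\mathcal A\setminus\{j\}})(f+\epsilon)\rangle_V .
$$

*There are nonrandom sequences $\delta_n\to0$ and $\lambda_n\to\lambda$, and standard normal variables $\xi_1,\dots,\xi_p$, not necessarily independent, such that with high probability:*

*(i) $\|Xu\|_V^2\ge\lambda_n\|u\|^2$ for all $2\bar s$-sparse $u$, and $\max_j\|X_j\|_V^2\le2$;*

*(ii) $\bigl|\|(I-P_{\mathcal A})(f+\epsilon)\|_V-1\bigr|\le\delta_n$;*

*(iii) $|z_j|\le FG+|\xi_j|/\sqrt N+\delta_nt$ for all $j$.*

The third lemma measures how well a confounder can hide a coefficient. Part (i) uses moment matching, as in the variance-estimation lower bounds of [14, 19].

**Lemma 3.** *Let $\xi,Z,\epsilon$ be independent scalars, with $Z$ and $\epsilon$ standard normal. For $u,v,\theta\in[0,1]$, put $X=v\xi+Z$ and $Y=\theta X-u\xi+\epsilon$.*

*(i) For each integer $m\ge1$ there is a bounded law for $\xi$ with the following property. If $uv=\theta(1+v^2)$, the total variation distance between the law of $(X,Y)$ and the product of its marginals is $O((u+v)^{m+1})$ as $u,v\to0$.*

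*(ii) Let $\xi$ be uniform on $\{-1,1\}$ and let $uv\le\theta$. Let $\phi_u$ be the density of $\epsilon-u\xi$, and let $\Lambda=\ln\{p_{Y\mid X}(Y\mid X)/\phi_u(Y)\}$. For an absolute constant $C$,*

$$
\mathrm E\Lambda\le\tfrac12(\theta-uv)^2+C(u^2+v^2)\theta^2,\qquad\mathrm E\Lambda^2\le C\theta^2 .
$$

**Theorem 4** (Strong selection consistency under confounding). *Assume Conditions A–C, and write $S_m=\sqrt{2\ln m/N}$. Suppose that, for a fixed $\varepsilon>0$,*

$$
\sqrt\lambda\,t\ge(1+\varepsilon)(FG+S_p),\qquad
\lambda\beta_{\min}/\sigma\ge(1+\varepsilon)(\sqrt\lambda\,t+FG+2S_s).\tag{4}
$$

*Then $\Pi(\gamma=\mathcal A)\to1$ in probability.*

**Remark 1** (Comparison with [17]). In the setting of [17] we have $G=0$, and their difference matrices satisfy $N\sim n$ and $\|V\|=O(1/n)$. Theorem 4 then needs only $\beta_{\min}\ge C\sigma\sqrt{\ln p/n}$, for any $\bar s=o(n/\ln p)$. It asks for $F\to0$, whereas the proof in [17] uses $nF^2\to0$. Their hyperparameters, indexed by $\delta>0$, give $t^2\sim(4+3\delta)\ln p/n$. This satisfies the first inequality in (4) when $\lambda(4+3\delta)>2$. In the other direction, [17] permits decaying sparse eigenvalues and a size bound equal to a small multiple of $n/\ln p$.

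**Remark 2** (Non-Gaussian covariates). Suppose instead that $X$ is nonrandom, with $\|X_j\|_V\le1$ and $\|Xu\|_V^2\ge\lambda\|u\|^2$ for $2\bar s$-sparse $u$. Assume Condition B and $F\to0$. Then Theorem 4 holds with $G$ replaced by $1$ and $N$ by $1/\|V\|$. Indeed, its proof uses the covariates only through Lemma 2. Part (i) is now assumed, the proof of (ii) is unchanged, and (iii) follows from $z_j=\langle(I-P_{\mathcal A\setminus\{j\}})X_j,f+\epsilon\rangle_V$.

**Theorem 5** (Order of the threshold for every design). *Let the design be arbitrary and let $\bar sr_n^2\to0$.*

*(i) Assume Condition A with $\kappa\le\kappa_0$ for a constant $\kappa_0$. The posterior with the spacing matrix and $t=3\kappa_0r_n/\sqrt\lambda$ is strongly consistent over $\Theta(7\kappa_0r_n/\lambda)$.*

*(ii) If $\Sigma=I$, selection is impossible over $\Theta(cr_n)$, where $c>0$ depends only on $a$ and $b$.*

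**Theorem 6** (Exact threshold). *Let $\Sigma=I$ and $\ln p/\ln n\to\infty$, and fix $\varepsilon\in(0,1)$. Assume one of the following:*

*(a) $\ln p/n^{1-2\tau}\to\infty$ and $\bar s\ln p=o(n)$, with an arbitrary design;*

*(b) Condition D holds and $\bar sh^{2b}\to0$.*

*Then selection is impossible over $\Theta((1-\varepsilon)r_n)$, and strong consistency is attained over $\Theta((1+\varepsilon)r_n)$. In case (a) it is attained with the cell matrix and $t=(1+\varepsilon/2)\sqrt{2\ln p/n}$. In case (b) it is attained by the screened posterior, for any sufficiently small fixed $\eta$, depending only on $\varepsilon$ and $\tau$.*

**Remark 3** (The role of screening). The bias $FG$ enters (4) twice, because it can inflate a null coefficient and shrink an active one. Screening only has to retain the active variables, so it incurs the bias once. At most $n$ candidates remain. Since $\ln n=o(\ln p)$, the very close and nearly unbiased pairs in $I_2$ then suffice to remove the false ones.

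## 3. Examples

### 3.1. Equally spaced design

For $U_i=i/n$, equation (2) gives

$$
r_n=Ln^{-\tau}+\sqrt{2\ln p/(n-1)}.
$$

Take $\Sigma=I$ and $\bar sr_n^2\to0$. By Theorem 5, selection at the linear-model order $\sqrt{\ln p/n}$ is possible if and only if $n^{1-2\tau}=O(\ln p)$.

### 3.2. Random design

**Corollary 7.** *Let the design points be the order statistics of an i.i.d. sample from a fixed bounded density $\mu$, independent of $(Z,\epsilon)$. If $\ln p=o(n^{1-2\tau})$, then $r_n/r_n^*\to1$ in probability, where*

$$
r_n^*=\Bigl(\frac{L_fL_g}2\Bigr)^{\frac1{2\tau+1}}
\left\{\frac{(\tau+1)(2\tau+1)}{\tau^2\int\mu^2}\cdot\frac{\ln p}{n^2}\right\}^{\frac\tau{2\tau+1}}.
$$

*Suppose also that $\Sigma=I$, $\ln p/\ln n\to\infty$ and $\bar s(\ln p/n^2)^{2b/(2\tau+1)}\to0$. Then the conclusions of Theorem 6(b) hold for the classes $\Theta((1\pm\varepsilon)r_n^*)$. Here the worst case is taken given the design, and convergence is in probability over the design.*

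The procedure does not use $\mu$. For illustration, take $a=b=1/8$ and $\ln p\sim n^{1/5}$. The threshold has order $n^{-2/5}$ in the linear model, $n^{-1/4}$ for the equally spaced PLM, and $n^{-3/10}$ for a random design. In the last case, Corollary 7 gives the exact constant for all $\bar s=o(n^{3/10})$.

## 4. Technical proofs

Dividing $Y,\beta,f$ by $\sigma$ only replaces $b_0$ by $b_0/\sigma^2$, so we take $\sigma=1$. All upper bounds are proved along arbitrary parameter sequences, which gives uniformity over $\Theta$.

**Proof of Lemma 1.** Integrating out $\alpha$ leaves a likelihood proportional to $\sigma^{-n}\exp\{-e^\top We/(2\sigma^2)\}$, where $e=Y-X_{\mathcal M}\beta_{\mathcal M}$. Integration over $\beta_{\mathcal M}$ contributes the factor $\rho^{|\mathcal M|/2}D_{\mathcal M}^{-1/2}$ and replaces $e^\top We$ by $Q_{\mathcal M}\operatorname{tr}W-2b_0$. The inverse gamma integral is then proportional to $Q_{\mathcal M}^{-\nu/2}$. □

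**Proof of Lemma 2.** Condition B(1) gives $\bar s\|V\|\ln p\to0$. In particular, $\operatorname{rank}V\ge1/\|V\|>2\bar s$ eventually, so the projections exist almost surely.

(i) Fix a set $J$ of size $k=\min(2\bar s,p)$. Write $X_J=\Gamma+\Xi\Sigma_{JJ}^{1/2}$, where $\Gamma$ is nonrandom and $\Xi$ has independent standard normal entries. Let the columns of $\Psi$ be a $V$-orthonormal basis of the column space of $\Gamma$ modulo the kernel of $V$.

For unit vectors $v,v'$, the weighted chi-square inequality [5, Lemma 1] and the normal tail bound give

$$
\Pr\bigl\{|\|\Xi v\|_V^2-1|>2\sqrt{\|V\|x}+2\|V\|x\bigr\}\le2e^{-x},\qquad
\Pr\bigl\{|v'^\top\Psi^\top V\Xi v|>\sqrt{2\|V\|x}\bigr\}\le2e^{-x}.
$$

Take $x=3\bar s\ln p$. Apply a union bound over the at most $p^{2\bar s}$ sets $J$ and over $1/4$-nets, each of size at most $9^k$. With high probability, simultaneously in $J$,

$$
\|\Xi^\top V\Xi-I\|\le\delta,\qquad\|\Psi^\top V\Xi\|\le\delta,
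$$

for a nonrandom $\delta\to0$. With $v=\Sigma_{JJ}^{1/2}u$, it follows that

$$
\|X_Ju\|_V^2\ge\|\Gamma u\|_V^2-2\delta\|\Gamma u\|_V\|v\|+(1-\delta)\|v\|^2\ge(1-\delta-\delta^2)\lambda\|u\|^2 .
$$

Also $\|X_j\|_V\le G+\sqrt{1+\delta}$. This proves (i).

(ii) The variable $\|\epsilon\|_V^2$ has mean one and variance $2/N\to0$. Moreover $\mathrm E(\|P_{\mathcal A}\epsilon\|_V^2\mid X)\le\bar s\|V\|\to0$, and $\|(I-P_{\mathcal A})f\|_V\le F\to0$.

(iii) Write $P_j=P_{\mathcal A\setminus\{j\}}$ and $e_j=(I-P_j)(f+\epsilon)$. Let $c_j$ be the population regression coefficient of $Z_j$ on $Z_{\mathcal A\setminus\{j\}}$. Then

$$
X_j-X_{\mathcal A\setminus\{j\}}c_j=\tilde g_j+\tilde Z_j,
$$

where $\tilde g_j$ is nonrandom and $\|\tilde g_j\|_V\le G$. The entries of $\tilde Z_j$ are i.i.d. centered normal with variance at most one, and $\tilde Z_j$ is independent of $e_j$. Since $e_j$ is $V$-orthogonal to $X_{\mathcal A\setminus\{j\}}$,

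$$
z_j=\langle\tilde g_j,(I-P_j)f\rangle_V+\langle(I-P_j)\tilde g_j,\epsilon\rangle_V+\langle\tilde Z_j,e_j\rangle_V .
$$

The first term is at most $FG$ in absolute value. Given $X$, the second is centered normal with variance at most $\|V\|G^2$. Its maximum absolute value over $j$ is therefore $O_P(G\sqrt{\|V\|\ln p})=o_P(t)$.

Standardizing the third term given $e_j$ bounds its absolute value by $\|Ve_j\|\,|\xi_j|$, with $\xi_j$ standard normal. Gaussian concentration gives $\|V\epsilon\|\le N^{-1/2}+O_P(\|V\|)$. Hence, uniformly in $j$,

$$
\|Ve_j\|\le\|V\epsilon\|+\|V\|^{1/2}(F+\|P_{\mathcal A}\epsilon\|_V)\le N^{-1/2}+o_P(\|V\|^{1/2}).
$$

Since $\|V\|^{1/2}\max_j|\xi_j|=O_P(t)$, (iii) follows. □

**Proof of Lemma 3.** Put $Y'=Y-\theta X$, so that $(X,Y')=(v,-u)\xi+(Z,\epsilon)$.

(i) Gauss–Hermite quadrature provides a finitely supported $\xi$ whose first $m$ moments equal those of a standard normal $\xi'$. Let $\varsigma^2=u^2+v^2<1/4$. After a rotation, the distance between the laws generated by $\xi$ and $\xi'$ equals the distance between the laws of $\varsigma\xi+Z$ and $\varsigma\xi'+Z$.

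Expand these two densities, relative to the standard normal density, in Hermite polynomials. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most

$$
\Bigl\{\sum_{i>m}\varsigma^{2i}(\mathrm E\xi^i-\mathrm E\xi'^i)^2/i!\Bigr\}^{1/2}=O(\varsigma^{m+1}),
$$

because $\xi$ is bounded and $(\mathrm E\xi'^i)^2\le i!$. Under $\xi'$, the pair $(X,Y)$ is Gaussian with covariance $\theta(1+v^2)-uv=0$, so its law is a product. Finally, a law within $\delta$ of a product law is within $3\delta$ of the product of its own marginals.

(ii) The density of $(X,Y')$ relative to the product of its marginals is $1-T$, where $T=\tanh(vX)\tanh(uY')$. Since $\phi_u(y)\propto e^{-y^2/2}\cosh(uy)$,

$$
\Lambda=\ln(1-T)+\theta XY'+\tfrac12\theta^2X^2-\{\ln\cosh(uY'+u\theta X)-\ln\cosh(uY')\}.
$$

Let $\mathrm E_0$ denote expectation under that product law, under which $T$ is symmetric. Then

$$
\mathrm E\ln(1-T)=\mathrm E_0\{(1-T)\ln(1-T)\}\le\tfrac12\mathrm E_0T^2+\mathrm E_0T^4\le\tfrac12u^2v^2+C(u^2+v^2)\theta^2 .
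$$

The next two terms of $\Lambda$ have total mean $-\theta uv+\theta^2(1+v^2)/2$. By convexity, the term in braces is at least $u\theta X\tanh(uY')$. This has mean $uv\theta\,\mathrm E\{\xi\tanh(uY')\}\ge-\sqrt2u^2\theta^2$. Adding the three estimates bounds $\mathrm E\Lambda$.

For the second moment, the inequality $x\ln^2x\le(x-1)^2$ gives $\mathrm E\ln^2(1-T)\le\mathrm E_0T^2\le4\theta^2$. The term in braces is at most $\theta|X|$ in absolute value, and the remaining terms are $O(\theta)$ in $L^2$. □

**Proof of Theorem 4.** By (4), $\ell\ge\ln p$. Put $y_p=\sqrt{2\ln p}$. We work on the event of Lemma 2, intersected with the high-probability event

$$
\max_j|\xi_j|\le y_p,\qquad\max_{j\in\mathcal A}|\xi_j|\le\sqrt{2\ln s}+(\ln p)^{1/4}.
$$

There, $|z_j|\le t$ for all $j$ when $n$ is large. All remainders below are nonrandom and uniform in $j$ and $\mathcal M$.

*Step 1: the fit on the true model.* Let $\hat\beta$ minimize $\|Y-Xu\|_V$ over vectors supported on $\mathcal A$. For $j\in\mathcal A$,

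$$
|\hat\beta_j-\beta_j|=\frac{|z_j|}{\|(I-P_j)X_j\|_V^2}\le\frac{FG+S_s+o(t)}{\lambda_n}.
$$

By (4) and $\lambda\le1$, this gives $\sqrt\lambda|\hat\beta_j|\ge(1+\varepsilon-o(1))(t+S_s)$. Thus, eventually,

$$
\lambda_n\hat\beta_j^2\ge x_n:=(1+\varepsilon)(t^2+S_s^2).
$$

Also $\|\hat\beta-\beta\|^2=O(st^2)\to0$. Let $Q_0=2b_0/\operatorname{tr}W+\|Y-X\hat\beta\|_V^2$. Lemma 2(ii) and Condition B(2) give $Q_0=1+o(1)$ and $Q_{\mathcal A}\le Q_0+o(t^2)$.

*Step 2: a product bound for the posterior ratios.* Let $u$ be supported on $\mathcal M$, where $|\mathcal M|\le\bar s$. The residual $Y-X\hat\beta$ is $V$-orthogonal to $X_{\mathcal A}$, so

$$
\|Y-Xu\|_V^2-\|Y-X\hat\beta\|_V^2\ge\lambda_n\|u-\hat\beta\|^2-2\sum_{j\in\mathcal M\setminus\mathcal A}u_jz_j .
$$

Minimizing coordinatewise yields

$$
Q_{\mathcal M}\ge Q_0+x_n|\mathcal A\setminus\mathcal M|-\lambda_n^{-1}\sum_{j\in\mathcal M\setminus\mathcal A}z_j^2 .
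$$

Both corrections to $Q_0$ are $O(\bar st^2)=o(1)$. Taking logarithms gives

$$
\frac\nu2\ln\frac{Q_{\mathcal A}}{Q_{\mathcal M}}\le o(\ell)-(1-o(1))\frac{\nu x_n}2|\mathcal A\setminus\mathcal M|+\frac{\nu'}2\sum_{j\in\mathcal M\setminus\mathcal A}z_j^2,
$$

where $\nu'\sim\nu/\lambda$, and we may take $\nu'\ge\nu$.

Adding one variable multiplies the determinant in Lemma 1 by a Schur complement in $[\lambda_n,3]$. Comparing both models with $\mathcal M\cap\mathcal A$ therefore gives $D_{\mathcal A}/D_{\mathcal M}\le C^{|\mathcal M\triangle\mathcal A|}$. Hence, for $\mathcal M\ne\mathcal A$,

$$
\frac{\Pi(\gamma=\mathcal M)}{\Pi(\gamma=\mathcal A)}\le\prod_{j\in\mathcal M\triangle\mathcal A}\pi_j,\qquad
\ln\pi_j=\begin{cases}\ell-(1-o(1))\nu x_n/2+o(\ell),&j\in\mathcal A,\\-\ell+\nu'z_j^2/2+o(\ell),&j\notin\mathcal A.\end{cases}
$$

The sum of these ratios is at most $\prod_j(1+\pi_j)-1$. It remains to show that $\sum_j\pi_j\to0$ in probability.

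*Step 3: summation.* Since $\nu x_n/2\ge(1+\varepsilon)(\ell+\ln s)$, we have $\sum_{j\in\mathcal A}\pi_j\le e^{-\varepsilon\ell/2}$ eventually.

For the other indices, consider $\psi(y)=\nu'(FG+\delta_nt+y/\sqrt N)^2-y^2$. It is nondecreasing on $[0,\infty)$ because $\nu'\ge N$. By Lemma 2(iii) and (4),

$$
\frac{\nu'z_j^2}2\le\frac{\psi(y_p)+\xi_j^2}2\le\{(1+\varepsilon)^{-2}+o(1)\}\ell-\ln p+\frac{\xi_j^2}2 .
$$

Now $\mathrm E(e^{\xi_j^2/2}\mathbf 1\{|\xi_j|\le y_p\})\le y_p=e^{o(\ell)}$. Markov's inequality gives

$$
\sum_{j\notin\mathcal A}\pi_j=O_P\bigl(\exp[-\{1-(1+\varepsilon)^{-2}-o(1)\}\ell]\bigr)=o_P(1).\qquad\square
$$

**Proof of Theorem 5.** (i) The spacing matrix has $\|W\|\le1/2$. By (2) and $w_k\le r$,

$$
\operatorname{tr}W=\frac{\sum w_k}{4r}\ge\frac{\ln p}{2r^2}.
$$

Hence $\|V\|\le r^2/\ln p$ and $S_s\le S_p\le\sqrt2\,r$. Only spacings below $h$ receive weight, so

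$$
F\le L_fh^a/\sqrt2,\qquad G\le\kappa_0L_gh^b/\sqrt2,\qquad FG\le\kappa_0r .
$$

Conditions B and C follow. The inequalities (4) hold because $3>1+\sqrt2$ and $7>4+2\sqrt2$.

(ii) We give a construction that will also be used for Theorem 6.

*Step 1: a general lower bound.* Choose $\theta\in(0,r]$, an orthonormal basis $\omega_1,\dots,\omega_n$ of $\mathbb R^n$, and amplitudes $u_i,v_i\ge0$ that tend to zero uniformly. Declare each index $i$ to be one of two types:

- *masked*, with $u_iv_i=\theta(1+v_i^2)$ and the law of Lemma 3(i);
- *open*, with $u_iv_i\le\theta$ and the law of Lemma 3(ii).

Draw independent variables $\xi_{ij'}$, $j'\le p$, from the law attached to $i$. Let $\mathbb P_j$ be the distribution of the data when $\beta_j=\theta$, the other coefficients vanish, and

$$
g_{j'}=\sum_iv_i\xi_{ij'}\omega_i\quad(j'\le p),\qquad f=-\sum_iu_i\xi_{ij}\omega_i .
$$

We will check that every realization satisfies the Hölder bounds at the design points. By McShane's theorem [7], it then extends to $[0,1]$ with the same exponent and constant. Thus $\mathbb P_j$ is a mixture over $\Theta(\theta)$.

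In the chosen basis, the coordinates of $(X_j,Y)$ are independent pairs of the form in Lemma 3. The other columns are independent copies of $X_j$, independent of $(X_j,Y)$. Suppose that, for a constant $c'>0$ and all large $n$,

$$
\sum_{\text{masked}}(u_i+v_i)^{m+1}=o(1),\qquad\#\{\text{open}\}=O\Bigl(\frac{\ln p}{r^2}\Bigr),\qquad\sum_{\text{open}}(\theta-u_iv_i)^2\le2(1-2c')\ln p.\tag{5}
$$

Obtain $\mathbb P_j'$ from $\mathbb P_j$ by replacing the law of each masked pair with the product of its marginals. By Lemma 3(i), this changes the law by $o(1)$ in total variation.

Let $\mathbb Q$ give $X$ the same marginal law and make $Y$ independent of $X$, with independent coordinates. Masked coordinates of $Y$ keep their marginal laws, and open coordinates have densities $\phi_{u_i}$. The law $\mathbb Q$ does not depend on $j$.

By Lemma 3(ii) and (5), $\ln(d\mathbb P_j'/d\mathbb Q)$ has mean at most $(1-2c'+o(1))\ln p$ and variance $O(\ln p)$ under $\mathbb P_j'$. By Chebyshev's inequality, it is at most $(1-c')\ln p$ with high probability, uniformly in $j$. Every selector therefore satisfies

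$$
\frac1p\sum_j\mathbb P_j(\widehat{\mathcal A}=\{j\})\le o(1)+p^{-c'}\sum_j\mathbb Q(\widehat{\mathcal A}=\{j\})\le o(1)+p^{-c'} .
$$

So (5) implies that selection is impossible over $\Theta(\theta)$.

*Step 2: reduction to small $h$.* In the smooth regime, take every index open with zero amplitudes. Since $nr^2\sim2\ln p$, (5) holds for $\theta=(1-\varepsilon)r$ and any fixed $\varepsilon\in(0,1)$.

This covers any subsequence on which $\ln p>n^{1-\tau}$. We may therefore assume $\ln p\le n^{1-\tau}$. Then (3) gives $h=O(n^{-1/2})$. Fix $m$ with $(m+1)\min(a,b)>2$, and let $\bar\xi\ge1$ bound the absolute value of the variable in Lemma 3(i). The first requirement in (5) now holds whenever $u_i=O(h^a)$ and $v_i=O(h^b)$ uniformly.

*Step 3: an arbitrary design.* Use the standard basis and $\theta=cr$, where $4\bar\xi\sqrt c\le1$ and $2c\le1-2^{-\tau}$. Mask $i$ if $U_i$ is farther than $h/2$ from every other design point. For such $i$ and large $n$, set

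$$
v_i=\sqrt c\,L_gh^b,\qquad u_i=\theta(1+v_i^2)/v_i\le\sqrt c\,L_fh^a .
$$

Leave the other indices open with zero amplitudes.

Two values of $f$ can differ only at points more than $h/2$ apart. They differ by at most $2\bar\xi\sqrt cL_fh^a\le L_f(h/2)^a$. The same argument applies to each $g_j$, so the Hölder bounds hold. By (2), the number of open indices is at most

$$
2K(h/2)\le\frac{4\ln p}{(1-2^{-\tau})^2r^2}.
$$

The last sum in (5) is thus at most $\ln p$, and (5) holds with $c'=1/4$. □

**Proof of Theorem 6.** *Case (a).* Impossibility was shown in Step 2 of the preceding proof. For the cell matrix,

$$
N=1/\|V\|=\operatorname{rank}W\sim n,\qquad F=O((m_n/n)^a),\qquad G=O((m_n/n)^b).
$$

Thus $FG=o(r)$ and $S_p\sim r$. Also $S_s=o(r)$, because $\ln s\le\ln n=o(\ln p)$. Theorem 4 applies with a smaller value of $\varepsilon$.

*Case (b).* By Condition D, the counting measure of the points $\Delta_k/h$, divided by $K(h)$, converges to Lebesgue measure on bounded intervals. On $[0,1]$, this remains true after the non-isolated indices are removed. Put $c_\tau=\int_0^1(1-x^\tau)^2dx$. Then

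$$
2\ln p\sim c_\tau r^2K(h),\qquad|I_2|\sim\eta K(h),\qquad\sum_{k\in I_1}w_k^i\sim r^iK(h)\int_\eta^1(1-x^\tau)^idx\quad(i=1,2).\tag{6}
$$

*Step 1: impossibility.* We use the construction and the reduction from the preceding proof, with $\theta=(1-\varepsilon)r$. Define $H$ by $H^{\min(a,b)}=2(\bar\xi+1)$. Split the design into clusters by cutting at every spacing larger than $Hh$. Choose the basis as follows.

- A singleton contributes its standard basis vector, which is masked.
- A pair $\{k,k+1\}$ contributes its normalized sum, which is masked, and its normalized difference, which is open.
- A larger cluster contributes its standard basis vectors, all open with zero amplitudes.

Masked indices receive $v=L_gh^b$ and $u=\theta(1+v^2)/v\le L_fh^a$. With $\Delta_k'=\min\{\Delta_k,(\theta/L)^{1/\tau}\}$, the difference vector of a pair receives

$$
u=L_f(\Delta_k')^a/\sqrt2,\qquad v=L_g(\Delta_k')^b/\sqrt2,\qquad\text{so that } uv=\min(L\Delta_k^\tau,\theta).
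$$

Within a pair, $f$ changes by $\sqrt2u\le L_f\Delta_k^a$. On larger clusters it vanishes. Between clusters it changes by at most $2(\bar\xi+1)L_fh^a\le L_f(Hh)^a$. The same reasoning applies to the $g_j$, so the Hölder bounds hold.

There are at most $2K(Hh)=O(\ln p/r^2)$ open indices. By Condition D, the larger clusters contain $o(K(h))$ points in total. Since $(\theta-L\Delta_k^\tau)_+\le(1-\varepsilon)w_k$,

$$
\sum_{\text{open}}(\theta-u_iv_i)^2\le(1-\varepsilon)^2\sum_kw_k^2+o(r^2K(h))=\{2(1-\varepsilon)^2+o(1)\}\ln p .
$$

Thus (5) holds, and selection is impossible over $\Theta((1-\varepsilon)r)$.

*Step 2: the preliminary fit.* We turn to the upper bound. In Steps 2–4, sums are over $I_1$ and $\langle\cdot,\cdot\rangle$ means $\langle\cdot,\cdot\rangle_{V_1}$. Put $\bar w=\sum w_k^2/\sum w_k\le r$. By (6), $\bar w$ has exact order $r$, $\|V_1\|=O(r^2/\ln p)$, and

$$
\frac S{\bar w}\to\vartheta:=\Bigl\{c_\tau\Big/\int_\eta^1(1-x^\tau)^2dx\Bigr\}^{1/2}.
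$$

Choose $\eta$ so small that $(1+\eta)\vartheta<1+\varepsilon$ and $\eta^\tau\le1/4$.

The pairs in $I_1$ are disjoint, so $Z^*$ and $\epsilon^*$ have independent standard normal entries. Also $|f_k^*|\le L_f\Delta_k^a/\sqrt2$ and $|g_{jk}^*|\le L_g\Delta_k^b/\sqrt2$. Since $\bar sr^2\to0$, Lemma 2 applies to these data with $V_1$, $t=r$ and the empty set. Applying it once with $f^*$ and once with $0$ gives $\|\epsilon^*\|_{V_1}=1+o_P(1)$ and

$$
\max_j|\langle X_j^*,f^*+\epsilon^*\rangle|=O_P(r),\qquad\max_j|\langle X_j^*,\epsilon^*\rangle|\le S+o_P(r).\tag{7}
$$

Write $\tilde e=f^*+\epsilon^*-X^*u$, where the estimation error $u$ is $2\bar s$-sparse. Optimality of the fit, (7) and Lemma 2(i) give

$$
\|X^*u\|_{V_1}^2\le2\langle X^*u,f^*+\epsilon^*\rangle\le O_P(r)\|u\|_1\le O_P(\sqrt{\bar s}\,r)\|X^*u\|_{V_1}.
$$

Since $r=Lh^{a+b}$ and $\bar sh^{2b}\to0$, we obtain $\|X^*u\|_{V_1}=o_P(h^a)$. Hence $\hat\sigma=1+o_P(1)$. By (7), $\epsilon^*\in\mathcal C$ with high probability.

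*Step 3: the bias after projection.* The ratio of the norms $\|\cdot\|_\circ$ and $\|\cdot\|_{V_1}$ lies in $[\eta^{1/2},\eta^{-1/2}]$. Projection onto $\mathcal C$ is nonexpansive and, with high probability, fixes $\epsilon^*$. Therefore

$$
\|\hat e-\epsilon^*\|_\circ\le\|\tilde e-\epsilon^*\|_\circ\le\|f^*\|_\circ+o_P(h^a).\tag{8}
$$

Put $d=\sum w_k\Delta_k^\tau/\sum w_k$, so that $d\le h^\tau$ and $Ld=r-\bar w$. The Hölder bounds and the Cauchy–Schwarz inequality give, for all $j$ and $v$,

$$
\|f^*\|_\circ^2\le\tfrac12L_f^2h^{a-b}d,\qquad\langle g_j^*,v\rangle^2\le\tfrac12L_g^2h^{b-a}d\,\|v\|_\circ^2 .
$$

Combining these with (8) yields

$$
\max_j|\langle g_j^*,\hat e-\epsilon^*\rangle|\le r-\bar w+o_P(r).\tag{9}
$$

Inequality (8) also shows that $\|\hat e\|_{V_1}$ and $\langle\epsilon^*,\hat e\rangle$ tend to one in probability.

*Step 4: screening retains all active variables.* For $j\in\mathcal A$, let $\hat e^{(j)}$ be the vector produced by the procedure when column $j$ is withheld, keeping $Y^*$, the weights and $S$ unchanged. If $j\notin\widehat{\mathcal S}$, withholding it does not change the preliminary fit. It then removes only a slack constraint from a strictly convex minimization problem. Hence $\hat e^{(j)}=\hat e$ on that event.

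Put $\zeta_j=Z_j^*-\beta_j\epsilon^*$. This Gaussian vector is uncorrelated with $\beta_jZ_j^*+\epsilon^*$ and with all other columns of $Z^*$. It is therefore independent of $(Y^*,(X_{j'}^*)_{j'\ne j})$, and hence of $\hat e^{(j)}$. A union bound over the $s\le n$ active indices shows that, with high probability,

$$
|\langle\zeta_j,\hat e^{(j)}\rangle|\le2(1+|\beta_j|)\sqrt{\|V_1\|\ln n}\;\|\hat e^{(j)}\|_{V_1}\quad\text{for all }j\in\mathcal A.
$$

Here $\sqrt{\|V_1\|\ln n}=o(r)$, because $\ln n=o(\ln p)$. Similarly, $\max_{j\in\mathcal A}|\langle g_j^*,\epsilon^*\rangle|=o_P(r)$.

Now decompose

$$
\langle X_j^*,\hat e\rangle=\beta_j\langle\epsilon^*,\hat e\rangle+\langle\zeta_j,\hat e\rangle+\langle g_j^*,\epsilon^*\rangle+\langle g_j^*,\hat e-\epsilon^*\rangle .
$$

By (9), uniformly over $j\in\mathcal A\setminus\widehat{\mathcal S}$,

$$
|\langle X_j^*,\hat e\rangle|\ge(1-o_P(1))|\beta_j|-(r-\bar w)-o_P(r)\ge\bar w+\varepsilon r-o_P(r)\ge(1+\varepsilon-o_P(1))\bar w .
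$$

But $\hat e\in\mathcal C$ bounds the left side by $\{(1+\eta)\vartheta+o_P(1)\}\bar w$. By the choice of $\eta$, we conclude that $\mathcal A\subseteq\widehat{\mathcal S}$ with high probability.

When $\hat\sigma>0$, the suitably signed columns with tight constraints lie on one affine hyperplane of $\mathbb R^{I_1}$. The columns have a joint density, so almost surely there are at most $|I_1|\le n/2$ of them. Since $\bar s=o(n)$, the padded set has exactly $n$ elements.

*Step 5: the final posterior.* By Lemma 1, given $\widehat{\mathcal S}$, the final posterior depends only on the differences indexed by $I_2$. These are independent of the screening data. Condition on a screening outcome with $\mathcal A\subseteq\widehat{\mathcal S}$ and $|\widehat{\mathcal S}|=n$.

For the final matrix, $N=1/\|V\|=2\operatorname{tr}W=|I_2|$, which has exact order $\ln p/r^2$ by (6). Thus $S_s\le S_n=o(r)$. Also $F,G\to0$ and $FG\le\eta^\tau r\le r/4$. Conditions A–C and (4) therefore hold with $n$ covariates, $\lambda=1$, $t=r/2$ and $1/4$ in place of $\varepsilon$. Theorem 4 applies uniformly over these screening outcomes, which completes the proof. □

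**Proof of Corollary 7.** Direct integration gives $c_\tau=2\tau^2/\{(\tau+1)(2\tau+1)\}$. Put $h_*=(r_n^*/L)^{1/\tau}$ and $K_*=n^2h_*\int\mu^2$. Then $c_\tau(r_n^*)^2K_*=2\ln p$. The assumption on $\ln p$ gives $nh_*\to0$, and $K_*\to\infty$.

Fix $x>0$. By continuity of translation in $L^2$, the number of unordered sample pairs within distance $xh_*$ has mean $(1+o(1))xK_*$. Its variance is $O(n^2h_*+n^3h_*^2)=O(K_*)$. The expected number of triples of diameter at most $2xh_*$ is $O(n^3h_*^2)=o(K_*)$.

The number of such triples bounds both the number of close pairs that are not neighbors and the number of adjacent small spacings. Hence $K(xh_*)/K_*\to x$ in probability, and the number of $k$ with $\max(\Delta_k,\Delta_{k+1})\le xh_*$ is $o_P(K_*)$.

Every subsequence has a further subsequence along which these limits hold almost surely for all rational $x$. By monotonicity, they then hold for all $x>0$. Along it, for each $y>0$,

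$$
\sum_k\{L(yh_*)^\tau-L\Delta_k^\tau\}_+^2\sim2y^{2\tau+1}\ln p .
$$

Comparison with (2) gives $h/h_*\to1$. Thus $r_n/r_n^*\to1$ and Condition D holds. Under the additional assumptions, Theorem 6(b), with $\varepsilon/2$ in place of $\varepsilon$, applies almost surely along the further subsequence. This proves convergence in probability. □

## 5. Discussion

When the index drives both the response and the covariates, a pair of observations at distance $\Delta$ can conceal a standardized coefficient of size $L\Delta^\tau$. Equation (2) adds up the squared signal that remains visible and equates it with the cost $2\ln p$ of searching among $p$ variables. The same quantities $w_k$ supply the weights of a rate-optimal difference prior. Under the assumptions of Theorem 6, this accounting is exact to first order.

Several questions remain. For random designs with $\ln p$ of exact order $n^{1-2\tau}$, and for the equally spaced design outside the smooth regime, we determine the threshold only up to constants. The same holds when $p$ is polynomial in $n$. We do not know whether the sparsity bound in Theorem 6(b) can be relaxed to $\bar sr_n^2\to0$.

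The spacing prior and the screening step use the Hölder parameters, and we have not addressed adaptation to them. Finally, our results are statistical. The preliminary fit is a best subset problem, as in the information-theoretic analysis of [16], and we make no claim about its cost or about the mixing time of a posterior sampler.

## References

[1] P.M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170, 2026.

[2] I. Castillo, J. Schmidt-Hieber, A. van der Vaart, Bayesian linear regression with sparse priors, Ann. Statist. 43 (2015) 1986–2018.

[3] F. Han, Z. Ren, Y. Zhu, Pairwise difference estimation of high dimensional partially linear model, arXiv:1705.08930, 2017.

[4] S. Jeong, S. Ghosal, Unified Bayesian theory of sparse linear regression with nuisance parameters, Electron. J. Stat. 15 (2021) 3040–3111.

[5] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

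[6] J. Liu, L. Lou, R. Li, Variable selection for partially linear models via partial correlation, J. Multivariate Anal. 167 (2018) 418–434.

[7] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[8] P. Müller, S. van de Geer, The partial linear model in high dimensions, Scand. J. Stat. 42 (2015) 580–608.

[9] N.N. Narisetty, X. He, Bayesian variable selection with shrinking and diffusing priors, Ann. Statist. 42 (2014) 789–817.

[10] M. Ndaoud, A.B. Tsybakov, Optimal variable selection and adaptive noisy compressed sensing, IEEE Trans. Inform. Theory 66 (2020) 2517–2532.

[11] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, in: Probability and Statistics: Essays in Honor of David A. Freedman, IMS, 2008, pp. 335–421.

[12] S. Roy, A. Tewari, Z. Zhu, High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective, arXiv:2201.01508, 2022.

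[13] J. Sacks, D. Ylvisaker, Linear estimation for approximately linear models, Ann. Statist. 6 (1978) 1122–1137.

[14] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020) 3589–3618.

[15] R.J. Tibshirani, J. Taylor, Degrees of freedom in lasso problems, Ann. Statist. 40 (2012) 1198–1232.

[16] M.J. Wainwright, Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inform. Theory 55 (2009) 5728–5741.

[17] J. Wang, X. Cai, R. Li, Variable selection for partially linear models via Bayesian subset modeling with diffusing prior, J. Multivariate Anal. 183 (2021) 104733.

[18] L. Wang, L.D. Brown, T.T. Cai, A difference based approach to the semiparametric partial linear model, Electron. J. Stat. 5 (2011) 619–641.

[19] L. Wang, L.D. Brown, T.T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, Ann. Statist. 36 (2008) 646–664.

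[20] L. Wasserman, K. Roeder, High-dimensional variable selection, Ann. Statist. 37 (2009) 2178–2201.

[21] H. Xie, J. Huang, SCAD-penalized regression in high-dimensional partially linear models, Ann. Statist. 37 (2009) 673–696.

[22] Y. Yang, M.J. Wainwright, M.I. Jordan, On the computational complexity of high-dimensional Bayesian variable selection, Ann. Statist. 44 (2016) 2497–2532.

[23] A. Yatchew, An elementary estimator of the partial linear model, Econ. Lett. 57 (1997) 135–143.

[24] Z. Yu, M. Levine, G. Cheng, Minimax optimal estimation in partially linear additive models under high dimension, Bernoulli 25 (2019) 1289–1325.
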